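\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\tto{\rightrightarrows}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Isolated calmness of perturbation mappings in generalized nonlinear
programming: an elementary proof without a multiplier rule}
\author{Claude}
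\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benko and Mehlitz characterized the isolated calmness, at and around a point, of the
stationary point mapping of a perturbed optimization problem. Their conditions are
noncriticality of all multipliers and fuzzy inner calmness* of the multiplier mapping.
We prove their theorem in full by one short argument which uses only the definitions
and the Bolzano--Weierstrass theorem. Isolated calmness says that a graph locally avoids
an open cone, so it can be tested on a dense part of that graph. As a result, neither
derivative criteria, nor tangent cone calculus, nor an exact multiplier rule is needed.
Since stationary points with multipliers are always dense, the argument also removes the
qualification condition from the characterization at a point.
\end{abstract}

\noindent\textbf{MSC:} 49J52, 49J53, 90C30

\section{Introduction}\label{sec:intro}

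This note grew out of the question of how much variational calculus it takes to link
\emph{critical Lagrange multipliers}, see \cite{Izmailov2005,IS2012,MS2018}, with the
stability of stationary points. Such a link was established in great generality by
Benko and Mehlitz in \cite{BM2024}.

Their framework, which goes back to \cite{LPR2000}, is the family of problems
\begin{equation}\label{eq:P}\tag{P$(v,u)$}
	\min_x\quad f(x,u)-v^\top x\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
where $f\colon\R^n\times\R^m\to\overline\R$ is proper and lower semicontinuous.
One speaks of \emph{generalized nonlinear programming} if
\begin{equation}\label{eq:composite}
	f(x,u)=f_0(x)+g(F(x)+u),
\end{equation}
with $f_0\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ of class $C^2$ and
$g\colon\R^m\to\overline\R$ proper, lower semicontinuous, and convex.
Stationary points and multipliers are collected by the mappings
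\begin{equation}\label{eq:MY}
	M(v,u):=\{x\mid v\in\partial_xf(x,u)\},
	\qquad
	Y(v,u,x):=\{y\mid (v,y)\in\partial f(x,u)\}.
\end{equation}
The main result of \cite{BM2024}, Theorem~3.10 there, characterizes the isolated calmness
of $M$ at and around a point by two conditions on $Y$. The first concerns tangents to
$\gph Y$ and, under \eqref{eq:composite}, excludes (weakly) critical multipliers.
The second is inner calmness* in the fuzzy sense.

Our contributions are the following.
\begin{itemize}
	\item We prove both implications and both versions of \cite[Theorem~3.10]{BM2024}
	under weaker hypotheses, see Theorem~\ref{thm:main}.\\
	The proof takes less than a page and has no auxiliary lemmas.
	The original proof translates isolated calmness into conditions on two generalized
	derivatives of $M$. It then evaluates these by calculus rules, which requires that
	$\gph M$ and $\dom Y$ locally coincide and are closed. We never differentiate $M$.
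	We read isolated calmness as avoidance of an \emph{open} cone, and for this it
	suffices that $\dom Y$ is dense in $\gph M$.
	\item We note that this density holds for every $f$, see Lemma~\ref{lem:density}.\\
	In the composite setting, this replaces the theory of parametric prox-regularity
	used in \cite{BM2024}. It also shows that the characterization at a point is valid
	\emph{without any qualification condition}, see Corollaries~\ref{cor:general}
	and~\ref{cor:composite}.
\end{itemize}

We know of no proof of the theorem other than the one in \cite{BM2024}, and we keep
some of the elementary steps that underlie it. Passing to limits of normalized secants is
the device behind the Levy--Rockafellar criterion, see \cite[Theorem~4E.1]{DR2014}, and
behind its neighborhood version due to Gfrerer and Outrata, see
\cite[Theorem~6.1]{GO2022} and \cite[Theorem~2.9]{GO2023}. Extracting a tangent to the
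graph from fuzzy inner calmness* is the purpose for which Benko introduced that notion in
\cite{Benko2021}, see also the proof of \cite[Theorem~3.1]{BM2022}. That the inner
calmness* condition is vacuous under isolated calmness was observed in \cite{BM2024}.
The density lemma rests on the classical penalty technique for approximate optimality
conditions, see e.g.\ \cite{Mehlitz2020}. What we add is the use of openness and density,
which makes the calculus surrounding these steps unnecessary.

Qualification-free characterizations of the noncriticality of a \emph{single} multiplier
are known for Karush--Kuhn--Tucker systems, see e.g.\ \cite{IKS2013,IS2012}.
They are local in the multiplier and do not address stationary points without multipliers.
A recent study of isolated calmness for convex composite problems, based on the
Levy--Rockafellar criterion, is \cite{NP2026}.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:perturb} contains the
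proof of the main theorem, followed by the density lemma. In Section~\ref{sec:critical},
we specialize to \eqref{eq:composite} and to critical multipliers, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tangent cones}

All spaces carry the Euclidean norm, and $\cl C$ is the closure of $C\subset\R^s$.
The \emph{tangent cone} and the \emph{limiting tangent cone} to $C$ at $z$ are the
closed cones
\begin{align*}
	T_C(z)&:=\{d\mid\exists\,t_j\downarrow0,\ d_j\to d\colon\ z+t_jd_j\in C\ \forall j\},\\
	T^{\#}_C(z)&:=\{d\mid\exists\,z_k\to z,\ d_k\to d\colon\
		z_k\in C,\ d_k\in T_C(z_k)\ \forall k\}.
\end{align*}
We use these formulas whether or not $C$ is closed or contains $z$.

\subsection{Set-valued mappings}

The domain and the graph of a set-valued mapping $Y$ are $\dom Y$ and $\gph Y$.
We call $Y$ \emph{locally bounded} at a point if it maps some neighborhood of that point
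into a bounded set.

\begin{definition}\label{def:IC}
	A mapping $M\colon\R^\ell\tto\R^n$ is \emph{isolatedly calm at} $(p,x)\in\gph M$ with
	constant $\kappa>0$ if there is a neighborhood $V$ of $x$ such that
	\[
		\norm{x'-x}\le\kappa\norm{p'-p}
		\qquad\text{for all }p'\in\R^\ell,\ x'\in M(p')\cap V.
	\]
	It is \emph{isolatedly calm around} $(p,x)$ if this holds, with one constant, at all
	points of $\gph M$ near $(p,x)$.
\end{definition}

\begin{definition}\label{def:FIC}
	A mapping $Y\colon\R^s\tto\R^m$ is \emph{inner calm* in the fuzzy sense} at $z$ in
	direction $d$ if either $d\notin T_{\dom Y}(z)$, or there are $\kappa>0$, $y\in\R^m$,
	and sequences $t_j\downarrow0$, $d_j\to d$, and $(e_j)$ with
	\begin{equation}\label{eq:FIC}
		y+t_je_j\in Y(z+t_jd_j),\qquad\norm{e_j}\le\kappa\norm{d_j}
		\qquad\text{for all }j.
	\end{equation}
	The \emph{modulus} is $0$ in the first case and the infimum of all such $\kappa$ in
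	the second. The property holds \emph{locally uniformly} if it holds, with bounded
	moduli, at all points of $\dom Y$ near $z$ in all directions near $d$.
\end{definition}

These are \cite[Definitions~2.2 and~2.3]{BM2024}, with the image points written as
$y+t_je_j$ and the words ``with respect to $\dom Y$'' omitted. They are stated there for
$z\in\dom Y$, and we apply the same wording to every $z$.

\subsection{Subdifferentials}\label{sec:subdiff}

This subsection is not needed for the proof of Theorem~\ref{thm:main}.
Let $\varphi$ be lower semicontinuous and finite at $x$. A vector $v$ is a
\emph{regular subgradient} of $\varphi$ at $x$ if
$\varphi(x')\ge\varphi(x)+v^\top(x'-x)+o(\norm{x'-x})$.
The \emph{limiting subdifferential} $\partial\varphi(x)$ consists of the limits of regular
subgradients at points $x_k\to x$ with $\varphi(x_k)\to\varphi(x)$. It is empty where
$\varphi$ is infinite. By \cite[Theorem~8.9]{RW1998}, this agrees with the definition
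in \cite{BM2024}. We use three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
	\item\label{F1} If $v$ is a regular subgradient of $\varphi$ at $x$, there is a $C^1$
	function $h$, defined near $x$, such that $\nabla h(x)=v$ and $x$ is a strict local
	minimizer of $\varphi-h$, see \cite[Proposition~8.5]{RW1998}.
	\item\label{F2} Adding a $C^1$ function shifts $\partial\varphi$ by its gradient, and
	$\partial(\varphi\circ\Psi)(x)=\Psi'(x)^\top\partial\varphi(\Psi(x))$ for a $C^1$
	diffeomorphism $\Psi$, see \cite[Exercises~8.8 and~10.7]{RW1998}.
	\item\label{F3} If $g$ is proper, lower semicontinuous, and convex, then $\partial g$
	is the subdifferential of convex analysis, which is monotone and has a closed graph.
	The singular subdifferential at $w\in\dom g$ is
	$\partial^\infty g(w)=\{y\mid y^\top(w'-w)\le0\ \forall w'\in\dom g\}$,
	see \cite[Proposition~8.12, Theorem~12.17]{RW1998}.
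\end{enumerate}

\section{Perturbed optimization problems}\label{sec:perturb}

\subsection{The model and its perturbation mappings}

Let $M$ and $Y$ be given by \eqref{eq:MY}, where $\partial_xf(x,u)$ is the limiting
subdifferential of $f(\cdot,u)$ at $x$. We abbreviate $p:=(v,u)$ and $z:=(p,x)$, so that
$\gph M$ and $\dom Y$ lie in the same space, and we fix $\bar z:=(0,\bar x)\in\gph M$.
A direction $d=(d^p,d^x)$ is called \emph{vertical} if $d^p=0$ and $d^x\ne0$.

The hypotheses of \cite[Theorem~3.10]{BM2024} are the following, where $W$ is a closed
neighborhood of $\bar z$.
\begin{enumerate}[label=(H\arabic*)]
	\item\label{H1} We have $\dom Y\subset\gph M$, and $Y$ has convex values.
	\item\label{H2} The graph of $Y$ is closed.
	\item\label{H3} The sets $W\cap\dom Y$ and $W\cap\gph M$ are equal and closed.
	\item\label{H4} The image $Y(W)$ is bounded.
\end{enumerate}
For $\bar y\in Y(\bar z)$ and $\mathcal T\in\{T,T^{\#}\}$, the explicit condition in that
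theorem is
\begin{equation}\label{eq:NC}
	((0,d^x),e)\in\mathcal T_{\gph Y}(\bar z,\bar y)
	\quad\Longrightarrow\quad d^x=0.
\end{equation}
In \cite{BM2024}, it is written for the primal-dual mapping $M_1$, whose graph is $\gph Y$.

\subsection{Isolated calmness of the multiplier-free mapping}

Text in parentheses refers to the neighborhood version throughout.

\begin{theorem}\label{thm:main}
	Let $\dom Y\subset\gph M$, and let $\gph Y$ be closed.
	For $\mathcal T:=T$ ($\mathcal T:=T^{\#}$), consider the following statements.
	\begin{enumerate}
		\item\label{a} The mapping $M$ is isolatedly calm at (around) $\bar z$.
		\item\label{b} Condition \eqref{eq:NC} holds for each $\bar y\in Y(\bar z)$, and
		$Y$ is (locally uniformly) inner calm* in the fuzzy sense at $\bar z$ in each
		vertical direction.
	\end{enumerate}
	Then \ref{a} implies \ref{b}. The converse is true if
	\begin{equation}\label{eq:dense}
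		\text{all points of $\gph M$ near $\bar z$ belong to $\cl\dom Y$}
	\end{equation}
	(and $Y$ is locally bounded at $\bar z$).
\end{theorem}

The theorem of Benko and Mehlitz asserts that \ref{a} implies \ref{b} under \ref{H1}
and \ref{H2}, and that the converse holds under \ref{H1}--\ref{H4}. It is contained in
Theorem~\ref{thm:main}, since \ref{H3} gives \eqref{eq:dense} and \ref{H4} gives local
boundedness.

\begin{proof}
	For $\kappa>0$, the open cone $N_\kappa:=\{d\mid\norm{d^x}>\kappa\norm{d^p}\}$ contains
	all vertical directions. The pairs violating the estimate in Definition~\ref{def:IC}
	at $z=(p,x)$ are those in $z+N_\kappa$, and such a pair is close to $z$ as soon as its
	second component is close to $x$. Hence $M$ is isolatedly calm at $z$ with constant
	$\kappa$ if and only if
	\begin{equation}\label{eq:avoid}
		z+N_\kappa\ \text{ contains no point of $\gph M$ near $z$.}
	\end{equation}

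	\ref{a}$\Rightarrow$\ref{b}.
	Let \eqref{eq:avoid} hold at $z=\bar z$ (at all $z\in\gph M$ near $\bar z$).
	As $N_\kappa$ is an open cone and $\dom Y\subset\gph M$, no $d\in N_\kappa$ is tangent
	to $\dom Y$ at such a point $z$. So the inner calmness* requirement holds with
	modulus $0$. If $(d,e)$ is tangent to $\gph Y$ at $(z,y)$, then $d$ is tangent to
	$\dom Y$ at $z$, whence $d\notin N_\kappa$. This persists under limits, and
	\eqref{eq:NC} follows.

	\ref{b}$\Rightarrow$\ref{a}.
	Since $\gph Y$ is closed and $(e_j)$ is bounded, letting $j\to\infty$ along a
	subsequence in \eqref{eq:FIC} always yields a vector $e$ with
	\begin{equation}\label{eq:lift}
		y\in Y(z),\qquad(d,e)\in T_{\gph Y}(z,y),\qquad\norm e\le\kappa\norm d.
	\end{equation}
	Suppose that \ref{a} fails. Then, for each $k\in\N$, \eqref{eq:avoid} fails for
	$\kappa=k$ at $z_k:=\bar z$ (at some $z_k\in\gph M$ with $\norm{z_k-\bar z}\le1/k$).
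	For large $k$, the \emph{open} set $z_k+N_k$ therefore contains points of $\dom Y$
	arbitrarily close to $z_k$, by \eqref{eq:dense}. Their normalized differences from
	$z_k$ accumulate at some
	\[
		d_k\in T_{\dom Y}(z_k),\qquad\norm{d_k}=1,\qquad\norm{d_k^p}\le1/k.
	\]
	Along a subsequence, $(d_k)$ converges to a vertical direction $d$.

	For $\mathcal T=T$, the closed cone $T_{\dom Y}(\bar z)$ contains $d$.
	So \ref{b} provides \eqref{eq:lift} at $(\bar z,d)$, contradicting \eqref{eq:NC}.

	For $\mathcal T=T^{\#}$ and large $k$, the point $z_k\in\cl\dom Y$ lies in $\dom Y$,
	because $Y$ is bounded near $z_k$ and has a closed graph. So \ref{b} provides
	\eqref{eq:lift} at $(z_k,d_k)$, with vectors $y_k,e_k$ and with $\kappa$ independent
	of $k$. The sequence $(y_k,e_k)$ is bounded. Any accumulation point $(\bar y,e)$
	satisfies $\bar y\in Y(\bar z)$ and $(d,e)\in T^{\#}_{\gph Y}(\bar z,\bar y)$,
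	contradicting \eqref{eq:NC}.
\end{proof}

\begin{remark}\label{rem:compare}
	For comparison, the proof in \cite{BM2024} relies on
	\begin{itemize}
		\item the two derivative criteria \cite[Theorem~4E.1]{DR2014} and
		\cite[Theorem~2.9]{GO2023},
		\item the formulas for $T_{\gph M}$ and $T^{\#}_{\gph M}$ in
		\cite[Lemma~3.9]{BM2024}, where \ref{H3} enters,
		\item the rules for tangents and limiting tangents to a domain in
		\cite[Lemma~2.6]{BM2024}, which are derived from
		\cite[Theorems~3.1 and~4.1]{BM2022} and the closedness result
		\cite[Lemma~2.1]{Benko2021}.
	\end{itemize}
	None of these results is invoked above.
\end{remark}

This completes the proof of \cite[Theorem~3.10]{BM2024}. The rest of the note draws
consequences from having replaced the multiplier rule \ref{H3} by \eqref{eq:dense}.
Unlike \ref{H3}, the latter is always satisfied.

\begin{lemma}\label{lem:density}
	For every proper, lower semicontinuous $f$, we have $\gph M\subset\cl\dom Y$.
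\end{lemma}
\begin{proof}
	Let $v\in\partial_xf(x,u)$. As $\cl\dom Y$ is closed, we may assume that $v$ is a
	regular subgradient of $f(\cdot,u)$ at $x$. Take $h$ from \ref{F1}, and put
	$\psi(x',u'):=f(x',u')-h(x')$. Choose a closed ball $B$ centered at $(x,u)$ so small
	that $(x,u)$ is the only minimizer of $\psi$ on $B\cap(\R^n\times\{u\})$.
	Let $(x_k,u_k)$ minimize $\psi(x',u')+\frac k2\norm{u'-u}^2$ over $B$. Then
	\[
		\psi(x_k,u_k)+\tfrac k2\norm{u_k-u}^2\le\psi(x,u).
	\]
	Since $\psi$ is bounded below on $B$, we get $u_k\to u$. Lower semicontinuity and the
	choice of $B$ then give $x_k\to x$. For large $k$, the minimizer is thus interior to
	$B$, so $(\nabla h(x_k),k(u-u_k))$ is a regular subgradient of $f$ at $(x_k,u_k)$.
	Hence $\dom Y\ni(\nabla h(x_k),u_k,x_k)\to(v,u,x)$.
\end{proof}

Combining this with Theorem~\ref{thm:main}, we can discard \ref{H3} in both versions
and \ref{H4} in the version at a point.

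\begin{corollary}\label{cor:general}
	Let $\dom Y\subset\gph M$, and let $\gph Y$ be closed. Then statements \ref{a} and
	\ref{b} of Theorem~\ref{thm:main} are equivalent for $\mathcal T:=T$. They are
	equivalent for $\mathcal T:=T^{\#}$ if $Y$ is locally bounded at $\bar z$.
\end{corollary}

\section{Critical multipliers in generalized nonlinear programming}\label{sec:critical}

From now on, $f$ has the form \eqref{eq:composite}, and $L(x,y):=f_0(x)+y^\top F(x)$.
The qualification condition used in \cite{BM2024} is
\begin{equation}\label{eq:CQ}
	F'(\bar x)^\top y=0,\ y\in\partial^\infty g(F(\bar x))
	\quad\Longrightarrow\quad y=0.
\end{equation}
The next definition is taken from \cite[Definitions~4.1 and~4.6]{BM2024}.

\begin{definition}
	A multiplier $\bar y\in Y(\bar z)$ is \emph{noncritical} (\emph{strongly noncritical})
	if, for $\mathcal T:=T$ ($\mathcal T:=T^{\#}$), every solution $(d^x,e)$ of
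	\begin{equation}\label{eq:crit}
		\nabla^2_{xx}L(\bar x,\bar y)d^x+F'(\bar x)^\top e=0,\qquad
		(F'(\bar x)d^x,e)\in\mathcal T_{\gph\partial g}(F(\bar x),\bar y)
	\end{equation}
	has $d^x=0$.
\end{definition}

The facts below appear in \cite[Proposition~3.2, Lemma~3.7]{BM2024}. We prove them to
keep the note self-contained. Part~\ref{c2} uses a change of coordinates, as in that
paper. The proof of part~\ref{c3} avoids subdifferential continuity, concerning which
\cite[Remark~3.3]{BM2024} reports a potential gap in the literature.

\begin{lemma}\label{lem:composite}
	The following assertions hold.
	\begin{enumerate}
		\item\label{c1} The graph of $Y$ is closed, and $\dom Y\subset\gph M$.
		\item\label{c2} For $\bar y\in Y(\bar z)$, condition \eqref{eq:NC} with
		$\mathcal T:=T$ ($\mathcal T:=T^{\#}$) means that $\bar y$ is (strongly)
		noncritical.
		\item\label{c3} Under \eqref{eq:CQ}, $Y$ is locally bounded at $\bar z$.
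	\end{enumerate}
\end{lemma}
\begin{proof}
	Applying \ref{F2} with the diffeomorphism $(x,u)\mapsto(x,F(x)+u)$ gives
	\begin{equation}\label{eq:KKT}
		y\in Y(v,u,x)\quad\Longleftrightarrow\quad
		\nabla_xL(x,y)=v,\ \ y\in\partial g(F(x)+u).
	\end{equation}
	So $\gph Y$ is closed by \ref{F3}. For $y\in Y(v,u,x)$, convexity of $g$ yields
	\[
		f(x',u)-f(x,u)\ge L(x',y)-L(x,y)=v^\top(x'-x)+o(\norm{x'-x}),
	\]
	whence $x\in M(v,u)$. This proves \ref{c1}.

	By \eqref{eq:KKT}, the $C^1$ diffeomorphism
	$(v,u,x,y)\mapsto(\nabla_xL(x,y)-v,\,x,\,F(x)+u,\,y)$ maps $\gph Y$ onto
	$\{0\}\times\R^n\times\gph\partial g$. Its derivative carries tangents to tangents
	and, being continuous, limiting tangents to limiting tangents. The same is true of its
	inverse. Thus $((0,d^x),e)\in\mathcal T_{\gph Y}(\bar z,\bar y)$ is equivalent to
	\eqref{eq:crit}, which proves \ref{c2}.

	If $Y$ is not locally bounded at $\bar z$, there are $(v_k,u_k,x_k)\to\bar z$ and
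	$y_k\in Y(v_k,u_k,x_k)$ with $\norm{y_k}\to\infty$ and $y_k/\norm{y_k}\to y\ne0$.
	With $w_k:=F(x_k)+u_k$, we have
	\[
		\nabla_xL(x_k,y_k)=v_k,\qquad
		y_k^\top(w-w_k)\le g(w)-g(w_k)\quad\text{for all }w\in\dom g,
	\]
	and $(g(w_k))$ is bounded below by lower semicontinuity. Dividing by $\norm{y_k}$ and
	taking limits gives $F'(\bar x)^\top y=0$ and, by \ref{F3},
	$y\in\partial^\infty g(F(\bar x))$. So \eqref{eq:CQ} fails.
\end{proof}

Corollary~\ref{cor:general} now yields \cite[Corollaries~4.3 and~4.8]{BM2024}, the first
of them with the assumption \eqref{eq:CQ} removed.

\begin{corollary}\label{cor:composite}
	The following assertions hold.
	\begin{enumerate}
		\item\label{d1} The mapping $M$ is isolatedly calm at $\bar z$ if and only if all
		multipliers in $Y(\bar z)$ are noncritical and $Y$ is inner calm* in the fuzzy
		sense at $\bar z$ in each vertical direction.
		\item If $M$ is isolatedly calm around $\bar z$, then all multipliers in
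		$Y(\bar z)$ are strongly noncritical and $Y$ is locally uniformly inner calm* in
		the fuzzy sense at $\bar z$ in each vertical direction. The converse holds under
		\eqref{eq:CQ}.
	\end{enumerate}
\end{corollary}

Here is a problem which is covered by part~\ref{d1} but violates both \ref{H3} and \ref{H4}.

\begin{example}
	Let $n=m=1$, $f_0(x)=\frac12x^2$, $F(x)=x^2$, and $\bar x=0$, and let $g$ be the
	indicator function of $(-\infty,0]$. Then $Y(\bar z)=[0,\infty)$, and
	$(v,0,0)\in\gph M\setminus\dom Y$ for all $v\ne0$. On $\dom Y$, we have $v=(1+2y)x$
	with $y\ge0$, so $|x|\le|v|$. Hence no vertical direction is tangent to $\dom Y$ at
	$\bar z$. Both conditions in Corollary~\ref{cor:composite}\,\ref{d1} follow, and $M$ is
	isolatedly calm at $\bar z$.
\end{example}

For $g$ with a convex polyhedral epigraph, the inner calmness* condition is eliminated in
\cite[Remark~3.11]{BM2024} by appeal to an extension of \cite[Theorem~3.9]{Benko2021}.
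This consequence also has a short direct proof. It uses the closedness of linear images
of polyhedral cones, an argument familiar from error bounds under noncriticality,
cf.\ \cite{IS2012,MS2018,Sarabi2022}. The hypothesis on $g$ below holds for all convex
piecewise linear-quadratic functions, see \cite[Proposition~12.30]{RW1998}, and in
particular for standard nonlinear programs.

\begin{corollary}\label{cor:polyhedral}
	Let $\gph\partial g$ be a finite union of convex polyhedra, and let \eqref{eq:CQ} hold.
	Then $M$ is isolatedly calm at $\bar z$ if and only if all multipliers in $Y(\bar z)$
	are noncritical.
\end{corollary}
\begin{proof}
	By Corollary~\ref{cor:composite}\,\ref{d1}, it suffices to produce a critical
	multiplier from a vertical direction $d\in T_{\dom Y}(\bar z)$. Take $t_k\downarrow0$,
	$d_k\to d$, $(v_k,u_k,x_k):=\bar z+t_kd_k$, and $y_k\in Y(v_k,u_k,x_k)$, and put
	$w_k:=F(x_k)+u_k$. By Lemma~\ref{lem:composite}, we may pass to a subsequence along
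	which $y_k\to\bar y\in Y(\bar z)$ and all pairs $(w_k,y_k)$ lie in one convex
	polyhedron $P\subset\gph\partial g$. Then $(F(\bar x),\bar y)\in P$, and the polyhedral
	cone $K:=T_P(F(\bar x),\bar y)$ contains $(w_k-F(\bar x),y_k-\bar y)/t_k$.
	From $(v_k,u_k)/t_k\to0$ and $\nabla_xL(\bar x,\bar y)=0$, we obtain
	$(w_k-F(\bar x))/t_k\to F'(\bar x)d^x$ and
	\[
		F'(\bar x)^\top\frac{y_k-\bar y}{t_k}
		=\frac{v_k}{t_k}-\frac{\nabla_xL(x_k,y_k)-\nabla_xL(\bar x,y_k)}{t_k}
		\to-\nabla^2_{xx}L(\bar x,\bar y)d^x.
	\]
	The image of $K$ under $(a,e)\mapsto(a,F'(\bar x)^\top e)$ is polyhedral, hence closed,
	so it contains the pair of these two limits. As
	$K\subset T_{\gph\partial g}(F(\bar x),\bar y)$, system \eqref{eq:crit} with
	$\mathcal T=T$ has a solution with $d^x\ne0$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

The characterization of Benko and Mehlitz follows from the definitions once isolated
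calmness is read as avoidance of an open cone. From this viewpoint, stationary points
need not have multipliers. They only need to be limits of stationary points that do,
which is always the case. The qualification condition therefore disappears from the
characterization at a point. In the neighborhood version and in
Corollary~\ref{cor:polyhedral}, it serves only to keep the multipliers bounded.

\begin{thebibliography}{99}

\bibitem{Benko2021}
M.~Benko.
On inner calmness*, generalized calculus, and derivatives of the normal cone mapping.
\emph{J. Nonsmooth Anal. Optim.} 2 (2021). arXiv:1910.13309.

\bibitem{BM2022}
M.~Benko and P.~Mehlitz.
Calmness and calculus: two basic patterns.
\emph{Set-Valued Var. Anal.} 30 (2022), 81--117. arXiv:2008.07114.

\bibitem{BM2024}
M.~Benko and P.~Mehlitz.
Isolated calmness of perturbation mappings in generalized nonlinear programming and local
superlinear convergence of Newton-type methods.
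arXiv preprint, 2024.

\bibitem{DR2014}
A.~L. Dontchev and R.~T. Rockafellar.
\emph{Implicit Functions and Solution Mappings}. 2nd edition, Springer, 2014.

\bibitem{GO2022}
H.~Gfrerer and J.~V. Outrata.
On (local) analysis of multifunctions via subspaces contained in graphs of generalized
derivatives.
\emph{J. Math. Anal. Appl.} 508 (2022). arXiv:2106.00519.

\bibitem{GO2023}
H.~Gfrerer and J.~V. Outrata.
On the isolated calmness property of implicitly defined multifunctions.
\emph{J. Convex Anal.} 30 (2023). arXiv:2208.01331.

\bibitem{Izmailov2005}
A.~F. Izmailov.
On the analytical and numerical stability of critical Lagrange multipliers.
\emph{Comput. Math. Math. Phys.} 45 (2005), 930--946.

\bibitem{IKS2013}
A.~F. Izmailov, A.~S. Kurennoy, and M.~V. Solodov.
A note on upper Lipschitz stability, error bounds, and critical multipliers for
Lipschitz-continuous KKT systems.
\emph{Math. Program.} 142 (2013), 591--604.

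\bibitem{IS2012}
A.~F. Izmailov and M.~V. Solodov.
Stabilized SQP revisited.
\emph{Math. Program.} 133 (2012), 93--120.

\bibitem{LPR2000}
A.~B. Levy, R.~A. Poliquin, and R.~T. Rockafellar.
Stability of locally optimal solutions.
\emph{SIAM J. Optim.} 10 (2000), 580--604.

\bibitem{Mehlitz2020}
P.~Mehlitz.
Asymptotic stationarity and regularity for nonsmooth optimization problems.
\emph{J. Nonsmooth Anal. Optim.} 1 (2020). arXiv:2006.09734.

\bibitem{MS2018}
B.~S. Mordukhovich and M.~E. Sarabi.
Critical multipliers in variational systems via second-order generalized differentiation.
\emph{Math. Program.} 169 (2018), 605--648. arXiv:1609.07199.

\bibitem{NP2026}
T.~T.~A. Nghia and H.~N. Pham.
Isolated calmness in regularized convex optimization.
arXiv:2601.18038, 2026.

\bibitem{RW1998}
R.~T. Rockafellar and R.~J-B Wets.
\emph{Variational Analysis}. Springer, 1998.

\bibitem{Sarabi2022}
M.~E. Sarabi.
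Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite
optimization.
\emph{Set-Valued Var. Anal.} 30 (2022). arXiv:2007.06187.

\end{thebibliography}

\end{document}
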